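# A Normal Law for Pitman–Yor Mixture Estimators of Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a necessary and sufficient condition for the Bernstein–von Mises theorem for Shannon's entropy under mixtures of Pitman–Yor priors. The mixing measure is subject to mild growth conditions. The sampled distribution is fixed and has infinite support, and repeated letters are assumed to form a non-vanishing share of the observed letters. The same condition is necessary and sufficient for the posterior mean to be asymptotically normal with the efficient variance, and for all credible bounds to attain their nominal coverage. It is met by every power law $p_k\propto k^{-\lambda}$ with $\lambda>1$, whereas earlier normal laws reach only $\lambda>2$. Conversely, it forces the expected number of observed letters either to be $o(\sqrt n\ln^2n)$ or to equal a multiple of a power of $n$ up to $o(\sqrt n)$. For Dirichlet process mixtures with a polynomially bounded mixing density, the normal law holds under a power law exactly when $\lambda\ge2$.**

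***Index Terms*—Entropy, Pitman–Yor process, Bernstein–von Mises theorem, asymptotic normality.**

## I. Introduction

Let $X_1,X_2,\dots$ be iid letters from a countable alphabet with probabilities $p_1\ge p_2\ge\cdots$. Write $p(X)$ for the probability of the letter $X$, and put

$$H=-\sum_kp_k\ln p_k,\qquad \sigma^2=\mathrm{Var}(\ln p(X_1)).$$

Let $y_{k,n}$ be the count of letter $k$ among the first $n$ observations, and let $N_{l,n}=\#\{k:y_{k,n}\ge l\}$. Then $K_n=N_{1,n}$ is the number of observed letters, and its mean is denoted by $\Phi_n$. An estimator is said to obey the *normal law* if its error, multiplied by $\sqrt n/\sigma$, converges in distribution to $N(0,1)$.

When the alphabet is finite and $\sigma>0$, the plug-in estimator obeys the normal law. See Miller and Madow (1954) and Basharin (1959).

When the alphabet is infinite, the known normal laws require thin tails. Zhang and Zhang (2012) treated the plug-in estimator. Bias-corrected estimators were treated by Zhang (2013), Chen et al. (2018) and Yu and Miao (2026), and Mesner (2025) reached the condition $p_k=o(k^{-2})$. None of these results covers $p_k\propto k^{-\lambda}$ with $\lambda\le2$. Zhang and Zhang ended their paper by asking whether some other estimator could be asymptotically normal under such tails.

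When tails are thick, the estimators in common use are Bayesian. Nemenman, Shafee and Bialek (2002) mixed Dirichlet priors. Archer, Park and Pillow (2014) mixed Pitman–Yor priors in order to accommodate power laws, and proposed the resulting credible intervals as error bars. For $0\le d<1$ and $\theta>0$, the law $\mathrm{PD}(d,\theta)$ of Pitman and Yor (1997) is that of the random distribution $Q$ with masses $V_i\prod_{j<i}(1-V_j)$, where the $V_i\sim\mathrm{Beta}(1-d,\theta+id)$ are independent. These masses are in size-biased order.

Given a mixing measure $\pi$ for $(d,\theta)$, possibly improper, the posterior $\Pi_n$ is as follows; see Pitman (1996). The pair $(d,\theta)$ has law proportional to $e^{\ell}\pi$, where

$$\ell(d,\theta)=\sum_{i=1}^{K_n-1}\ln(\theta+id)-\sum_{i=1}^{n-1}\ln(\theta+i)+\sum_{l\ge1}N_{l+1,n}\ln(l-d).\tag{1}$$

Given $(d,\theta)$, the masses of the observed letters and the remaining mass are Dirichlet with parameters $y_{k,n}-d$ and $\theta+K_nd$. The remaining mass is divided according to an independent $\mathrm{PD}(d,\theta+K_nd)$. With $\psi$ the digamma function, the formula of Archer et al. for the conditional mean of the entropy $H(Q)$ can be written as

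$$\mu(d,\theta)=\psi(n+\theta+1)-\frac{n+\theta\psi(1-d)+\sum_{l\ge1}N_{l,n}\psi(l-d)}{n+\theta}.\tag{2}$$

The Pitman–Yor mixture estimator is $\tilde H_n=\int\mu\,d\Pi_n$.

Consistency results for estimators of this kind are in Archer et al. (2014) and Hashino and Tsukuda (2026). Boucheron and Gassiat (2009) proved a Bernstein–von Mises theorem for priors on a growing finite part of the alphabet and applied it to truncated entropies. Franssen and van der Vaart (2022a, 2022b) proved such theorems for linear functionals of a Pitman–Yor process and, under regular variation, for $d$. These results do not say when $\tilde H_n$ obeys the normal law or when its error bars are correct.

This paper answers both questions exactly, under Conditions A and P below. In particular $\tilde H_n$ obeys the normal law under every power law, which answers the question of Zhang and Zhang for that family. For $p_k\propto k^{-\lambda}\ln^rk$ with $\lambda>1$, the law holds exactly in three cases: $\lambda>2$; $\lambda=2$ and $r<4$; $\lambda<2$ and $r=0$.

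## II. Main Results

**Condition A.** All $p_k$ are positive, and $\liminf_n EN_{2,n}/\Phi_n>0$.

Let $\nu(x)=\#\{k:p_k>x\}$. If $\nu$ is regularly varying at zero with index $-\alpha$, $0\le\alpha<1$, then

$$\Phi_n\sim\Gamma(1-\alpha)\nu(1/n),\qquad EN_{2,n}/\Phi_n\to1-\alpha.\tag{3}$$

See Karlin (1967) and Gnedin, Hansen and Pitman (2007). Condition A therefore covers geometric tails and all regularly varying tails with exponent $\lambda>1$. It does not itself require regular variation.

**Condition P.** $\pi=\rho(\theta)\pi_0$, where $\rho\ge0$ is bounded and nonincreasing with $\rho(2)>0$. For some $b>0$, the function $(1-d)^b(1+\theta)^{-b}$ is $\pi_0$-integrable. For each $d^*<1$, on $[0,d^*]\times[1,\infty)$ the measure $\pi_0$ dominates a positive multiple of $\theta^{-b}$ times Lebesgue measure.

A uniform law for $d$ with an independent gamma law for $\theta$ satisfies Condition P. So do the priors of Archer et al., which are flat in $h=\psi(\theta+1)-\psi(1-d)$ and have a density $q$ in $\gamma=\{\psi(1)-\psi(1-d)\}/h$, provided $q$ is bounded, continuous and positive on $[0,1)$. Their density in $(d,\theta)$ is $q(\gamma)\psi'(\theta+1)\psi'(1-d)/h$.

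Define

$$\hat T_n(d)=K_n-\sum_{l\ge1}\frac d{l-d}N_{l+1,n},\qquad T_n(d)=E\hat T_n(d),\qquad L_n=-\frac1n\sum_{i=1}^n\ln p(X_i).$$

For $n\ge2$, $T_n$ decreases from $\Phi_n$ to $-\infty$ on $[0,1)$. Let $\delta_n$ be its zero. Apart from a term involving $\theta$, $\hat T_n(d)$ is $d$ times the score for $d$. Thus $\delta_n$ is the value of $d$ that fits a sample of size $n$.

**Theorem 1.** *Under Conditions A and P, $0<\sigma<\infty$ and the following are equivalent.*

(i) *The Kolmogorov distance between the posterior law of $\sqrt n(H(Q)-L_n)$ and $N(0,\sigma^2)$ tends to zero in probability.*

(ii) *$\sqrt n(\tilde H_n-H)/\sigma\xrightarrow{D}N(0,1)$.*

(iii) *$\Pi_n(H(Q)\le H)$ converges in distribution to the uniform law on $[0,1]$. That is, one-sided credible bounds of every level attain their nominal coverage in the limit.*

(iv) *$\max_{m\le n}|T_m(\delta_n)|=o(\sqrt n)$.*

*When they hold, $\tilde H_n=L_n+o_p(n^{-1/2})$.*

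Condition (iv) does not involve the prior, and Theorem 2 below describes the distributions that satisfy it. Six lemmas prepare the proof of Theorem 1. Condition A is assumed in all of them, and $n$ is taken large.

Fix $a\in(1/2,1)$ such that $EN_{2,n}\ge(1-a)\Phi_n$ for large $n$. Put $d_1=4/(5-a)$ and fix any $\bar d\in(d_1,1)$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Put

$$\Lambda_n=\sum_{l\ge1}\frac{EN_{l,n}}l,\qquad S_n=\sum_{l\ge1}\frac{N_{l+1,n}}l,\qquad W_n(d)=\sum_{m>n}\frac n{m(m-1)}T_m(d).$$

The weights in $W_n$ add up to one.

**Lemma 1.** (a) *$\Lambda_n-\Lambda_{n-1}=\Phi_n/n$ and $\Phi_n\le\Lambda_n$. For $m\ge n$, both $\Phi_m/\Phi_n$ and $\Lambda_m/\Lambda_n$ lie in $[1,C(m/n)^a]$. Also $p_k\le Ck^{-1/a}$.*

(b) *On $[0,\bar d]$, $-T_n'\asymp-W_n'\asymp ES_n\asymp\Lambda_n$. The function $W_n$ has a zero $\beta_n$. Moreover $\delta_n,\beta_n\le d_1$ and $\delta_n\asymp\beta_n\asymp\Phi_n/\Lambda_n$.*

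*Proof.* Let $Y_n$ be the number of $X_1,\dots,X_n$ equal to $X_{n+1}$. By symmetry,

$$E\sum_{k:\,y_{k,n}>0}y_{k,n}f(y_{k,n})=nEf(Y_{n-1}+1).\tag{4}$$

Taking $f(y)=1/y$ and $f(y)=1[y=1]$ gives

$$\Lambda_n-\Lambda_{n-1}=E\frac1{Y_{n-1}+1}=\frac{\Phi_n}n,\qquad \Phi_n-\Phi_{n-1}=\frac{\Phi_n-EN_{2,n}}n\le\frac{a\Phi_n}n.$$

Iteration gives the growth bounds. The bound on $p_k$ follows from $\Phi_n\ge(1-e^{-1})\nu(1/n)$.

Next, $-T_n'(d)=\sum_l l(l-d)^{-2}EN_{l+1,n}\asymp ES_n$, and

$$\max\{\Lambda_n-\Phi_n,\ (1-a)\Phi_n\}\le ES_n\le\Lambda_n.$$

Part (a) then gives $-W_n'\asymp\Lambda_n$ and $W_n(0)\asymp\Ph_n$. Finally, $T_m(d_1)\le\Phi_m-4(1-a)^{-1}EN_{2,m}<0$ for large $m$, so both zeros lie in $(0,d_1)$. Their order follows from the values at $0$ and the derivative bounds. □

In particular $\sum_kp_k^s<\infty$ for $s>a$, so all moments of $\ln p(X_1)$ are finite. Since the support is infinite, $\sigma>0$.

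The next lemma holds the two identities on which the proof rests. The first expresses the bias as an average of the expected scores at all *later* sample sizes. At $d=0$ it is a rearrangement of the bias series of Zhang (2012). The second is a discrete form of Abel's inversion formula. The symbol $(x)_j$ denotes a rising factorial.

**Lemma 2.** *For $0\le d<1$,*

$$E\mu(d,0)=H+\frac{1-W_n(d)}n.\tag{5}$$

*For $0<d<1$, with $T_0=0$,*

$$\Phi_n-d\Lambda_n=\sum_{m=0}^nw_{n,m}T_m(d),\qquad w_{n,m}=\frac{(1-d)_m(d)_{n-m}}{m!\,(n-m)!}.\tag{6}$$

*The $w_{n,m}$ are positive and add up to one.*

*Proof.* Let $\tau(0)=0$, $\tau(1)=1$, and $\tau(y+1)-\tau(y)=-d/(y-d)$ for $y\ge1$. Then $\hat T_n(d)=\sum_k\tau(y_{k,n})$. Induction on $y\ge1$ shows that

$$g(y):=\sum_{l=1}^y\{1+\psi(l-d)\}=y\psi(y-d)+\tau(y).$$

By (2), $B_n:=nE\mu(d,0)=n\psi(n+1)-E\sum_kg(y_{k,n})$. The first form of $g$ gives

$$B_{n+1}-B_n=\psi(n+1)-E\psi(Y_n+1-d).$$

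The second form and (4) give

$$B_{n+1}=(n+1)\{\psi(n+2)-E\psi(Y_n+1-d)\}-T_{n+1}(d).$$

Eliminating the expectation,

$$\frac{B_n}n-\frac{B_{n+1}}{n+1}=\frac{1-T_{n+1}(d)}{n(n+1)}.$$

Since $g(y)=y\ln y+O(1+\ln y)$, the estimator $\mu(d,0)$ is within $O(K_n\ln n/n)$ of the plug-in estimator. The mean of the latter tends to $H$ by Jensen's inequality and Fatou's lemma. Hence $B_n/n\to H$, and summation gives (5).

For (6), let $J_y$ be the number of successes in $y$ draws from a Pólya urn with initial weights $1-d$ and $d$. Then $P(J_y=j)=w_{y,j}$. Since $-d(1-d)_j/(j-d)=(-d)_j$, the mean of $-d/(J_y-d)$ is the coefficient of $z^y$ in $(1-z)^d(1-z)^{-d}=1$. Therefore

$$E\tau(J_{y+1})-E\tau(J_y)=E\Big[\frac{J_y+1-d}{y+1}\cdot\frac{-d}{J_y-d}\Big]=\frac{1[y=0]-d}{y+1},$$

so that $E\tau(J_y)=1[y\ge1]-d\sum_{l\le y}1/l$.

Now use an independent urn of this kind to decide which of the $n$ observations to keep, and compute the mean of $\hat T(d)$ for the kept sample. Conditioning on its size gives the right side of (6). Conditioning on the original counts gives the left side, because the draws are exchangeable. □

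For fixed $l$ and $m$, the indicators $1[y_{k,m}\ge l]$ are negatively associated. Their sum therefore has variance at most its mean and satisfies the Chernoff bounds; see Dubhashi and Ranjan (1998). Also $\Phi_n\to\infty$, and each fixed letter almost surely contributes $(1+o(1))\ln n$ to $S_n$. Hence there are events $\mathcal E_n$, of probability tending to one, on which

$$\frac{\Phi_n}2\le K_n\le2\Phi_n,\qquad N_{2,n}\ge\frac{1-a}2K_n,\qquad \max_{m\le n}\sum_l\frac{|N_{l,m}-EN_{l,m}|}l\le C\sqrt{\Phi_n}\ln^2n,\tag{7}$$

and on which $S_n/\ln n$ exceeds a fixed sequence tending to infinity.

**Lemma 3.** *The following hold uniformly in $0\le d\le\bar d$ and $0<\theta\le n^a$.*

(a) *$(n+\theta)\{\mu(d,\theta)-H\}=n(L_n-H)-W_n(d)+\theta\{\ln n+O(1)\}+o_p(\sqrt n)$.*

(b) *The Kolmogorov distance between $N(0,\sigma^2)$ and the posterior law of $\sqrt n\{H(Q)-\mu(d,\theta)\}$, given $(d,\theta)$, tends to zero in probability.*

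*Proof.* (a) Up to a function of $X_1,\dots,X_{n-1}$, the variable $n\{\mu(0,0)-L_n\}$ equals

$$\ln(np(X_n))-\psi(Y_{n-1}+1)=-\ln R+O\big(1/(Y_{n-1}+1)\big),\qquad R=\frac{Y_{n-1}+1}{np(X_n)}.$$

This quantity tends to zero in probability. Its fourth moment is bounded, because $R\le1/p(X_n)$ and $E(1/R)\le1$. Its second moment therefore tends to zero, and the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\mathrm{Var}(n\{\mu(0,0)-L_n\})=o(n)$.

Next,

$$n\{\mu(d,0)-\mu(0,0)\}=\sum_lN_{l,n}\{\psi(l)-\psi(l-d)\}.$$

The coefficients are $O(1/l)$, so by (7) this sum is within $o(\sqrt n)$ of its mean, uniformly in $d$. Finally, (2) gives $(n+\theta)\mu(d,\theta)=n\mu(d,0)+\theta\{\ln n+O(1)\}$. Combining these facts with (5) proves (a). In particular $\mu(d,\theta)\to H$ in probability, uniformly.

(b) First let $H'$ be the entropy of a $\mathrm{PD}(d,s)$ distribution. Size-biased sampling gives $EH'=E|\ln V_1|=\psi(s+1)-\psi(1-d)$ and

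$$\begin{aligned}EH'^2&=E[V_1\ln^2V_1]+E\big[(1-V_1)\ln V_1\,\ln\{(1-V_1)V_2\}\big]\\&\le E\big[V_1\ln^2V_1+V_1|\ln V_1|\big]+E|\ln V_1|\,E|\ln V_2|.\end{aligned}$$

Here $EV_1\le1/(s+1)$ and $E|\ln V_2|\le EH'+C/(s+1)$. Hence

$$\mathrm{Var}\,H'\le C\,\frac{\ln^2(s+2)}{s+1}.\tag{8}$$

Now condition on the data and on $(d,\theta)$. Put $s_k=y_{k,n}-d$ for the observed letters, $s_*=\theta+K_nd$ and $s=n+\theta$. Represent the Dirichlet masses as $U_k/U$ and $U_*/U$, where the $U_k$ and $U_*$ are independent gamma variables with shapes $s_k$ and $s_*$. Their sum $U$ is independent of $Q$. Let $H'$ be the entropy of the independent $\mathrm{PD}(d,s_*)$ component.

With $\phi(u,t)=u\ln(u/t)-u+t$ and $c_k=\ln(s/s_k)-\mu$, direct expansion gives

$$\begin{aligned}U\{H(Q)-\mu\}={}&\sum_kc_k(U_k-s_k)+\phi(U,s)-\sum_k\phi(U_k,s_k)\\&+U_*\{H'-\ln(U_*/s)+1-\mu\}+\text{constant}.\end{aligned}$$

Since $0\le\phi(u,t)\le(u-t)^2/t$, a gamma variable of shape $t$ satisfies $E\phi^2\le3+6/t$. The $\phi$ terms thus have total variance $O(K_n)$. The term containing $U_*$ has variance $O((1+s_*)\ln^2n)$. This follows from (8), together with the bound on $\phi$ if $s_*\ge1$, or with the boundedness of $E(U_*\ln U_*)^2$ if $s_*<1$.

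The left side and the first sum both have mean zero. On $\mathcal E_n$ their difference therefore has second moment $o(n)$.

The $j$th cumulant of the first sum is $(j-1)!\sum_ks_kc_k^j=O(n\ln^jn)$. With $\hat p_k=y_{k,n}/n$, its variance is

$$n\sum_k\hat p_k(\ln\hat p_k+\mu)^2+O\big((K_n+\theta)\ln^2n\big).$$

For $j=1,2$,

$$\sum_k\hat p_k\ln^j\hat p_k\xrightarrow{p}\sum_kp_k\ln^jp_k.\tag{9}$$

Indeed, each term converges, and the tails are controlled by $x|\ln x|^j\le Cx^t$ and $E\hat p_k^t\le p_k^t$ for a fixed $t\in(a,1)$. The variance is thus $n(\sigma^2+o_p(1))$. The method of moments, together with $U/n\to1$, completes the proof. □

The next lemma locates the posterior of $(d,\theta)$. Some care is needed because Condition P allows $\theta$ to grow like a power of $n$. Put

$$\xi_n=\sqrt{\Phi_n}\ln^3n+n^{1/4}=o(\sqrt n),\qquad \omega_n=(\Phi_nn^{-\delta_n})^{1/(1-\delta_n)}=\Phi_n\Big(\frac{\Phi_n}n\Big)^{\delta_n/(1-\delta_n)}.$$

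**Lemma 4.** *Assume Condition P. On $\mathcal E_n$ the posterior is proper, and there is a set $\mathcal G_n\subset[0,\bar d]\times(0,n^a]$ with $\int_{\mathcal G_n^c}(1+\mu)\,d\Pi_n\le1/n$ on which*

$$\Lambda_n|d-\delta_n|+\theta\ln n\le C(\Phi_n+\xi_n).\tag{10}$$

*For each $\kappa>0$, and all large $n$ with $\delta_n\ge\kappa$, the points of $\mathcal G_n$ also satisfy*

$$\Lambda_n|d-\delta_n|+\theta\ln n\le C_\kappa(\omega_n\ln n+\xi_n).\tag{11}$$

*Proof.* Write $K$ and $N_l$ for $K_n$ and $N_{l,n}$. By (1),

$$\partial_d\ell=\sum_{i=1}^{K-1}\frac i{\theta+id}-\sum_l\frac{N_{l+1}}{l-d},\qquad \partial_\theta\ell=\sum_{i=1}^{K-1}\frac1{\theta+id}-\sum_{i=1}^{n-1}\frac1{\theta+i}.$$

*Step 1: the set $\mathcal G_n$.* Let $M$ be the supremum of $\rho e^\ell$ over $[0,\bar d]\times[2,n]$. Both derivatives are $O(n^2)$ on $[0,\bar d]\times[1,n]$. Integrating over a square of side $n^{-2}$ next to a near-maximizer, on the side of smaller $\theta$, gives $\int e^\ell d\pi\ge n^{-C}M$.

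By (7) and the choice of $d_1$,

$$\partial_d\ell\le-\frac{N_2}{4(1-d)}-\frac{S_n}4\quad(d\ge d_1),\qquad \theta\,\partial_\theta\ell\le-\frac n4\quad(\theta\ge n/2).$$

For $\theta<2$, we also have $\rho(\theta)e^{\ell(d,\theta)}\le Cn^2\rho(2)e^{\ell(d,2)}$. Since $N_2\to\infty$ and $S_n/\ln n\to\infty$, it follows that

$$M^{-1}\rho e^{\ell}\Big(\frac{1+\theta}{1-d}\Big)^{b+1}$$

is smaller than any fixed power of $1/n$, uniformly outside $[0,\bar d]\times(0,n]$.

Now $0\le\mu\le Cn(1+\theta)/(1-d)$. By Condition P, for a large constant $B$ the set

$$\mathcal G_n=\{(d,\theta)\in[0,\bar d]\times(0,n]:\ \rho e^\ell\ge n^{-B}M\}$$

satisfies the required integral bound.

Let $(d,\theta)\in\mathcal G_n$. After enlarging $B$ we may replace $\theta$ by $\max(\theta,2)$. Since $\rho$ is nonincreasing,

$$\ell(d,\theta)\ge\ell(d',\theta')-B\ln n\qquad(0\le d'\le\bar d,\ 2\le\theta'\le\theta).\tag{12}$$

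*Step 2: proof of (10).* Suppose $\theta\ge\ln^2n$. Compare $(d,\theta)$ with $(d,\theta/2)$ in (12). The mean value theorem gives $t\in[\theta/2,\theta]$ with $\partial_\theta\ell(d,t)\ge-o(1)$. Comparing the sums with integrals,

$$\frac Kt\ge\frac1d\ln\Big(1+\frac{Kd}t\Big)\ge\ln\Big(1+\frac nt\Big)-o(1),\tag{13}$$

where the middle expression is read as $K/t$ at $d=0$. This gives first $t\le2K\le Cn^a$, and then $t\le CK/\ln n$. In all cases, therefore,

$$\theta\le\ln^2n+C\Phi_n/\ln n\le n^a.$$

Next, $\ell(d,\theta)-\ell(d/2,\theta)\le K\ln2-dS_n/2$. By (12), (7) and Lemma 1, $d\Lambda_n\le C(\Phi_n+\xi_n)$. Since $\delta_n\Lambda_n\le C\Phi_n$, this proves (10).

*Step 3: proof of (11).* Constants may now depend on $\kappa$. By (10) we may assume $\Phi_n>n^{1/4}$. Then $\theta/K\to0$, and $\delta_n\ge\kappa$ gives $S_n\asymp\Lambda_n\asymp K$. For a small enough $\kappa'>0$,

$$\partial_d\ell(x,\theta)\ge\frac{K(K-1)}{2(\theta+Kx)}-CK\ge K\qquad(0\le x\le2\kappa').$$

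By (12), $d\ge\kappa'$. Also $\ell(\cdot,\theta)$ is maximized at a stationary point $d^\circ\in[2\kappa',d_1]$. Since $\partial_d^2\ell\le-N_2$, (12) gives $|d-d^\circ|\le C\sqrt{\ln n/K}$.

The equation $\partial_d\ell(d^\circ,\theta)=0$ reads

$$\hat T_n(d^\circ)=\sum_{i=0}^{K-1}\frac\theta{\theta+id^\circ}=O(\theta\ln n).$$

By (7) and Lemma 1,

$$\Lambda_n|d-\delta_n|\le C\big(\theta\ln n+\sqrt{\Phi_n}\ln^2n\big).\tag{14}$$

Because $d\ge\kappa'$ and $t\le n^a$, exponentiating the second inequality in (13) gives $K/t\ge c(n/t)^d$. Hence

$$\theta\le\ln^2n+C\Phi_n(\Phi_n/n)^{d/(1-d)}.$$

With (14), this shows that $|d-\delta_n|\le n^{-c}$. We may therefore replace $d$ by $\delta_n$ in the last display at the cost of a constant factor. Then (14) gives (11). □

The remaining two lemmas are deterministic. Put $\eta_n=|W_n(\delta_n)|$ and $\varepsilon_n=\eta_n/\Lambda_n$. By Lemma 1,

$$\varepsilon_n\asymp|\beta_n-\delta_n|\le C\beta_n,\qquad |T_n(\beta_n)|\le C\eta_n,\qquad \eta_n\le C\Phi_n.\tag{15}$$

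The definition of $W_n$ gives $nW_{n-1}=(n-1)W_n+T_n$. Evaluating this at $\beta_n$ and using Lemma 1 again,

$$|\beta_n-\beta_{n-1}|\le C\varepsilon_n/n.\tag{16}$$

Consequently, for large $m\le n$,

$$|T_m(\beta_n)|\le C\Lambda_m\Big(\varepsilon_m+\sum_{m<r\le n}\frac{\varepsilon_r}r\Big).\tag{17}$$

**Lemma 5.** *Condition (iv) is equivalent to $\eta_n=o(\sqrt n)$. It is also equivalent to the existence of $d_n\in[0,\bar d]$ with $\max_{m\le n}|T_m(d_n)|=o(\sqrt n)$. It implies*

$$\max_{n\le m\le2n}|\delta_m-\delta_n|=o(\sqrt n/\Lambda_n).\tag{18}$$

*Proof.* If such $d_n$ exist, then $\Lambda_n|d_n-\delta_n|\le C|T_n(d_n)|=o(\sqrt n)$. Since $|T_m'|\le C\Lambda_n$ for $m\le n$, (iv) follows. The converse is trivial.

If $\eta_n=o(\sqrt n)$, then (17) and the monotonicity of $\Lambda_n$ show that $d_n=\beta_n$ is such a sequence.

Now assume (iv). Then (18) follows from $\Lambda_n|\delta_m-\delta_n|\le C|T_n(\delta_m)|$. Applying (18) along $n,2n,4n,\dots$ gives, uniformly in $m>n$,

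$$|T_m(\delta_n)|\le C\Lambda_m|\delta_m-\delta_n|\le o(1)\sum_{i\ge0:\,2^in\le m}\sqrt{2^in}\,\Big(\frac m{2^in}\Big)^a=o(\sqrt n)\Big(\frac mn\Big)^a.$$

Since $a<1$, averaging over $m$ gives $\eta_n=o(\sqrt n)$. □

By Lemma 3(a), a large $\theta$ adds a positive bias, which could conceivably cancel $-W_n(d)$. Theorem 3 shows that such a cancellation occurs to first order when $d$ is fixed at zero. The last lemma rules it out when $d$ is learned from the data.

**Lemma 6.** *Suppose that for each $\kappa>0$ there is a constant $C_\kappa$ such that*

$$\eta_n\le C_\kappa\omega_n\ln n+o(\sqrt n)\quad\text{along the $n$ with }\delta_n\ge\kappa.\tag{19}$$

*Then for each $\epsilon\in(0,1)$ and all large $n$, either $\Lambda_n<\epsilon\sqrt n$, or else $\delta_n\ge1/4$ and $\omega_n\le n^{1/4}$. Consequently $\eta_n=o(\sqrt n)$.*

*Proof.* Put $v_n=\Lambda_n/\sqrt n$. Since $\beta_n\asymp\delta_n$ and $\Phi_n\le Cn^a$, (19) gives, for each $\kappa$, a constant $c>0$ with

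$$\varepsilon_n\le n^{-c}+o(1/v_n)\quad\text{along the $n$ with }\beta_n\ge\kappa.\tag{20}$$

For the other $n$, (15) gives $\varepsilon_n\le C\kappa$. Hence $\varepsilon_n=o(1+1/v_n)$.

Apply (6) with $d=\beta_n$, and fix $s\in(0,1/2)$. For $m\le sn$, we have $w_{n,m}\le C(m+1)^{-d}n^{d-1}$ and $|T_m(d)|\le C\Lambda_n$. These terms contribute at most $C(s+1/n)^{1-\bar d}\Lambda_n$.

For $sn<r\le n$, the ratio $v_r/v_n$ lies between constants depending on $s$. By (17), the remaining terms contribute $\Lambda_n\,o(1+1/v_n)$. Since $s$ is arbitrary, $\Phi_n/\Lambda_n=\beta_n+o(1+1/v_n)$. By Lemma 1(a),

$$n\ln(\Lambda_n/\Lambda_{n-1})=\beta_n+o(1+1/v_n).\tag{21}$$

Fix $\kappa=(1-d_1)/40$, and let $m_0$ be large in terms of $\epsilon$ and $\kappa$. Suppose that $n>m_0$, that $v_n\ge\epsilon$, and that $\Lambda_n=n^\alpha$ with $\alpha\ge\beta_n+4\kappa$. We show by downward induction that

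$$\beta_m\le\beta_n+2\kappa,\qquad v_m\ge\epsilon(n/m)^\kappa\qquad(m_0\le m\le n).\tag{22}$$

Both inequalities hold at $m=n$. Assume that they hold at every $r\in(m,n]$.

By (21), $\ln(\Lambda_r/\Lambda_{r-1})\le(\alpha-\kappa)/r$ for these $r$. Hence $\Lambda_m\ge m^\alpha(n/m)^\kappa$. Since $m^{\alpha-1/2}\ge\min(1,n^{\alpha-1/2})\ge\epsilon$, the second inequality holds at $m$.

For the first, let $r_1$ be the smallest index above $m$ with $\beta_{r_1}\le\beta_n+\kappa$. For $m<r<r_1$ we have $\beta_r\ge\kappa$, so (20) applies. By (16),

$$\beta_m-\beta_{r_1}\le\frac C{m_0}+C\sum_{r>m_0}r^{-1-c}+o(1)\sum_{r\le n}\frac{(r/n)^\kappa}{\epsilon r},$$

where $o(1)$ refers to $m_0\to\infty$. The last sum is bounded independently of $n$. The right side is therefore at most $\kappa$ when $m_0$ is large, and (22) follows.

At $m=m_0$, (22) bounds $n$. Thus all large $n$ with $v_n\ge\epsilon$ satisfy $\Lambda_n<n^{\beta_n+4\kappa}$. Along these $n$ we also have $|\beta_n-\delta_n|\le C\varepsilon_n\to0$, so

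$$\max(\Phi_n,\epsilon\sqrt n)\le\Lambda_n\le n^{\delta_n+5\kappa}.$$

This gives $\delta_n\ge1/4$ and $\omega_n\le n^{1/4}$.

In the first alternative, (15) gives $\eta_n\le C\epsilon\sqrt n$. In the second, (19) gives $\eta_n=o(\sqrt n)$. Since $\epsilon$ is arbitrary, the last assertion follows. □

*Proof of Theorem 1.* Put $Z_n=\sqrt n(L_n-H)$, so that $Z_n\xrightarrow{D}N(0,\sigma^2)$. Let $F$ be the standard normal distribution function.

Assume (iv). By Lemma 5, $\eta_n=o(\sqrt n)$, so Lemma 6 applies. Use (10) in its first alternative and (11) in its second. This shows that $\Lambda_n|d-\delta_n|+\theta\ln n=o(\sqrt n)$ uniformly on $\mathcal G_n$, and hence that $W_n(d)=o(\sqrt n)$ there.

By Lemma 3(a), $\mu(d,\theta)=L_n+o_p(n^{-1/2})$ uniformly on $\mathcal G_n$. The integral bound in Lemma 4 now gives $\tilde H_n=L_n+o_p(n^{-1/2})$, and so (ii). Lemma 3(b) gives (i).

Under (i), $\Pi_n(H(Q)\le H)=F(-Z_n/\sigma)+o_p(1)$, which gives (iii).

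It remains to show that (ii) and (iii) both fail when (iv) fails. In that case (19) fails, by Lemmas 5 and 6. So there is a $\kappa>0$ with the following property. For every constant $C'$, there are $\epsilon>0$ and a subsequence on which

$$\delta_n\ge\kappa,\qquad |W_n(\delta_n)|\ge C'\omega_n\ln n+2\epsilon\sqrt n.$$

Pass to a further subsequence on which $W_n(\delta_n)$ has a fixed sign. We take it to be positive, the other case being symmetric. If $C'$ is large enough, (11) and Lemma 3(a) give

$$\sqrt n\{\mu(d,\theta)-H\}\le Z_n-\epsilon+o_p(1)\quad\text{uniformly on }\mathcal G_n.$$

Then $\sqrt n(\tilde H_n-H)\le Z_n-\epsilon+o_p(1)$, which contradicts (ii). By Lemma 3(b),

$$\Pi_n(H(Q)\le H)\ge F\big((\epsilon-Z_n)/\sigma\big)-o_p(1).$$

The mean of the first term on the right converges to a number larger than $1/2$, which contradicts (iii). □

Let $\hat\delta_n$ be the zero of $\hat T_n$, let $D_n=\max_{m\le n}|\hat T_m(\hat\delta_n)|$, and let $\hat\sigma_n^2$ be the plug-in estimator of $\sigma^2$.

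**Corollary 1.** *Under Conditions A and P, statements (i)–(iv) hold if and only if $D_n/\sqrt n\xrightarrow{p}0$. In that case $\sqrt n(\tilde H_n-H)/\hat\sigma_n\xrightarrow{D}N(0,1)$.*

The exact condition thus has a counterpart that can be computed from the sample.

*Proof.* On $\mathcal E_n$ we have $\hat\delta_n\le d_1$, and $|\hat T_m(d)-T_m(d)|\le C\xi_n$ for all $m\le n$ and $d\le\bar d$. By Lemma 1, $\Lambda_n|\hat\delta_n-\delta_n|\le C\xi_n$. Hence $D_n=\max_{m\le n}|T_m(\delta_n)|+O(\xi_n)$. The last assertion follows from (9). □

The next theorem relates (iv) to the shape of the distribution. A relation of the form $\Phi_n\approx C_0n^\alpha$ is known as Heaps' law.

**Theorem 2.** *Assume Condition A.*

(a) *If $\nu(x)=c_0x^{-\alpha}+o(x^{-1/2})$ as $x\to0$, for some $c_0\ge0$ and $\alpha\in(0,1)$, then (iv) holds.*

(b) *Suppose that $\Phi_n$ is not $o(\sqrt n\ln^2n)$. Then (iv) holds if and only if $T_n(\alpha)=o(\sqrt n)$ for some fixed $\alpha\in(1/2,1)$. In that case $\Phi_n=C_0n^\alpha+o(\sqrt n)$ for some $C_0>0$.*

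*Proof.* (a) Let $0<d\le\bar d$, and let $t_m(x)$ be the mean of $\tau(Y)$ for $Y\sim\mathrm{Bin}(m,x)$. Then $T_m(d)=\int_0^1t_m'(x)\nu(x)\,dx$, where

$$t_m'(x)=m\sum_{y<m}\binom{m-1}yx^y(1-x)^{m-1-y}\frac{-d}{y-d}.$$

Since $|d/(y-d)|\le C/(y+1)$, we have $|t_m'(x)|\le C\min(m,1/x)$. The beta integral gives

$$\int_0^1t_m'(x)x^{-d}dx=\frac{m!}{(1-d)_m}\sum_{y<m}\frac{(-d)_y}{y!}=\frac m{m-d}.$$

Therefore, for every $c_0\ge0$,

$$\max_{m\le n}|T_m(d)|\le Cc_0+C\int_0^1\min(n,1/x)\,|\nu(x)-c_0x^{-d}|\,dx.\tag{23}$$

Choose $\bar d\ge\alpha$ and put $d=\alpha$. The right side is $o(\sqrt n)$, and Lemma 5 gives (iv).

(b) Sufficiency follows from Lemma 5, again with $\bar d\ge\alpha$.

Assume (iv). By (6), $\Phi_n/\Lambda_n=\delta_n+o(1/v_n)$, where $v_n=\Lambda_n/\sqrt n$. Put $x_j=\ln v_{2^j}$ and $u_j=x_{j+1}-x_j$. By Lemma 1(a) and (18), the $u_j$ are bounded and

$$u_j=(\delta_{2^j}-\tfrac12)\ln2+o(e^{-x_j}),\qquad u_{j+1}-u_j=o(e^{-x_j}).$$

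If $\limsup u_je^{x_j/2}\le0$, then $e^{x_{j+1}/2}-e^{x_j/2}\le o(1)$. This gives $e^{x_j}=o(j^2)$ and so $\Phi_n=o(\sqrt n\ln^2n)$, which is excluded. Hence, for some $\kappa>0$, there are arbitrarily large $j$ with $u_j\ge\kappa e^{-x_j/2}$.

Take such a $j$. If $u_i\ge u_j/2$ for $j\le i<i'$, then

$$|u_{i'}-u_j|\le o(1)\,e^{-x_j}\sum_{r\ge0}e^{-ru_j/2}\le o(1)\,\frac{e^{-x_j}}{u_j}\le o(1)\,\frac{u_j}{\kappa^2},$$

where $o(1)$ refers to $j\to\infty$. For $j$ large, induction gives $u_i\ge u_j/2>0$ for all $i\ge j$.

Thus $v_{2^i}$ increases geometrically. Summing (18) shows that $\delta_n$ converges to a limit $\alpha\le d_1$, with $|\delta_n-\alpha|=o(1/v_n)$. Since $\lim u_i>0$, we have $\alpha>1/2$. Lemma 1 now gives $T_n(\alpha)=o(\sqrt n)$.

Finally, suppose that $T_n(\alpha)=o(\sqrt n)$. By (6), $r_n:=\Phi_n-\alpha\Lambda_n=o(\sqrt n)$. Put $b_n=n!/(1-\alpha)_n=\Gamma(1-\alpha)n^\alpha+O(1)$. By Lemma 1(a),

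$$\frac{\Lambda_n}{b_n}-\frac{\Lambda_{n-1}}{b_{n-1}}=\frac{r_n}{nb_{n-1}}=o(n^{-1/2-\alpha}).$$

So $\Lambda_n/b_n$ converges, with error $o(n^{1/2-\alpha})$. Hence $\Phi_n=C_0n^\alpha+o(\sqrt n)$, and $C_0>0$ by the assumption on $\Phi_n$. □

Fixing $d=0$ gives a mixture of Dirichlet processes. With mixing density $\psi'(\theta+1)$, this is the infinite-alphabet form of the estimator of Nemenman, Shafee and Bialek (2002). The next theorem shows that learning $d$ is essential.

**Theorem 3.** *Fix $d=0$. Let $\theta$ have a density $\pi$ such that, for some $b,c>0$, $\int(1+\theta)^{-b}\pi(\theta)\,d\theta<\infty$ and $\pi(\theta)\ge c\theta^{-b}$ for $\theta\ge1$. Let $p_k\propto k^{-\lambda}$ with $\lambda>1$, and put $\alpha=1/\lambda$. If $\lambda\ge2$, then (i)–(iii) hold. If $\lambda<2$, then $\Pi_n(H(Q)\le H)\xrightarrow{p}1$ and*

$$\tilde H_n-H=-(1+o_p(1))\frac{\Phi_n\ln\ln n}{(1-\alpha)^2\,n\ln n},$$

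*which is of larger order than $n^{-1/2}$.*

*Proof.* Here $\nu(x)=c_0x^{-\alpha}+O(1)$. Hence

$$\Phi_n=\int_0^1n(1-x)^{n-1}\nu(x)\,dx=C_0n^\alpha+O(1),\qquad W_n(0)=\frac{\Phi_n}{1-\alpha}+O(1).$$

Step 1 of Lemma 4, applied in the single variable $\theta$, confines the posterior to points where $\ell(0,\theta)$ is within $B\ln n$ of its maximum over $[2,n]$. The complement satisfies the same integral bound as there.

As a function of $\ln\theta$, $\ell(0,\theta)$ is concave, with derivative

$$K_n-\sum_{i=0}^{n-1}\frac\theta{\theta+i}=K_n-\theta\ln(1+n/\theta)+O(1).$$

It is maximized at some $\theta^*\asymp K_n/\ln n$, and its second derivative is at most $-c\theta^*$ for $\theta\in[\theta^*/2,2\theta^*]$. By (7), the retained points satisfy $\theta\ln(n/\theta)=\Phi_n\{1+O(n^{-c})\}$. It follows that $\ln(n/\theta)=(1-\alpha)\ln n+\ln\ln n+O(1)$, and so

$$\theta\{\ln n+O(1)\}-W_n(0)=-(1+o(1))\frac{\Phi_n\ln\ln n}{(1-\alpha)^2\ln n}.$$

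This is $o(\sqrt n)$ if $\alpha\le1/2$, and of larger order than $\sqrt n$ otherwise. Lemma 3 gives the assertions. □

The examples below concern priors satisfying Condition P. Condition A holds in each by (3).

**Example 1.** *If $p_k\propto(k+k_0)^{-\lambda}$ with $k_0>-1$, then (i)–(iv) hold for every $\lambda>1$.*

Here $\nu(x)=c_0x^{-1/\lambda}+O(1)$, and Theorem 2(a) applies.

**Example 2.** *If $p_k\propto e^{-\lambda k}$ with $\lambda>0$, or $p_k\propto k^{-\lambda}\ln^rk$ for $k\ge2$ with $\lambda>2$, then (i)–(iv) hold.*

Here $\nu(x)=o(x^{-1/2})$, and Theorem 2(a) applies with $c_0=0$.

**Example 3.** *If $p_k\propto k^{-2}\ln^rk$ for $k\ge2$, then (i)–(iv) hold if and only if $r<4$.*

By (3), $\Phi_n\asymp\sqrt n\ln^{r/2}n$. Theorem 2(b) therefore excludes $r\ge4$.

For $r<4$ and large $t$, write $\nu(e^{-t})=e^{f(t)}+O(1)$, where $2f-r\ln f=t+\text{constant}$. Then $f'=1/2+O(1/t)$, $f''=O(t^{-2})$ and $e^{f(t)}\asymp e^{t/2}t^{r/2}$. Put $t_0=\ln n$, and let $\ln c_n+d_nt$ be the tangent to $f$ at $t_0$. Then $c_n=n^{o(1)}$, and the integral in (23) is

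$$\int_0^\infty\min(e^{t_0-t},1)\,\big|\nu(e^{-t})-c_ne^{d_nt}\big|\,dt.$$

The range $|t-t_0|>t_0/2$ contributes at most $n^{1/4+o(1)}$. On the remaining range, the absolute difference is at most $Ce^{t/2}t_0^{r/2-2}(t-t_0)^2+C$. The integral is thus $O(\sqrt n\ln^{r/2-2}n)=o(\sqrt n)$, and Lemma 5 applies.

**Example 4.** *If $p_k\propto k^{-\lambda}\ln^rk$ for $k\ge2$, with $1<\lambda<2$ and $r\ne0$, then (i)–(iv) fail.*

By (3), $\Phi_n\asymp n^{1/\lambda}\ln^{r/\lambda}n$, which is incompatible with Theorem 2(b).

**Example 5.** *Mix two power laws on disjoint alphabets, with exponents $\lambda_1\in(1,2)$ and $\lambda_2>\lambda_1$. Then (i)–(iv) hold if and only if $\lambda_2>2$.*

For $\lambda_2>2$, Theorem 2(a) applies. Otherwise $\Phi_n=C_1n^{1/\lambda_1}+C_2n^{1/\lambda_2}+O(1)$ with $C_1,C_2>0$. The second term is not $o(\sqrt n)$, so Theorem 2(b) excludes (iv).

## III. Remarks

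For the plug-in estimator, Zhang and Zhang (2012) located the boundary of the normal law near the exponent $\lambda=2$. For a Pitman–Yor mixture under Conditions A and P, what matters is how steadily the tail keeps its exponent. An exact power law may have any exponent above one. Below the exponent two, however, a logarithmic factor is enough to destroy the law. By Lemma 3(b), the posterior spread at given $(d,\theta)$ is asymptotically $\sigma/\sqrt n$ in both cases, so it gives no warning. The statistic $D_n$ of Corollary 1 separates the two cases in the limit.

The results concern a fixed distribution and make no claim of uniformity over classes defined by an upper bound on the tail. They are therefore consistent with the absence of universal rates shown by Antos and Kontoyiannis (2001), and with the minimax lower bounds of Wu and Yang (2016). For the same reason, a small value of $D_n/\sqrt n$ at one sample size is not a finite-sample guarantee.

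Condition A leaves out tails such as $k^{-1}\ln^{-4}k$, and distributions with gaps so wide that singletons at times make up nearly all observed letters. In those cases $\delta_n$ can approach one, and the proofs here do not apply. This paper also leaves open whether a richer nonparametric prior can give correct credible intervals in Examples 4 and 5.
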